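# A Sharp Bound on the Energy Loss of Local Solutions to the Discretized Eco-Driving Problem on Long, Gentle Roads

Claude

*Autonomous unpublished manuscript*

***Abstract*—Eco-driving speed profiles are often computed by discretizing time and solving the Karush–Kuhn–Tucker (KKT) conditions. Padilla, Weiland and Donkers argued that these conditions have a single solution for their forward Euler discretization. This paper shows that they can have several, and determines how much energy a solution can lose. We consider trips with prescribed duration $T$ and mean speed, positive speed bounds, a uniform step $\tau$, and roads within $\varepsilon$ of a flat road in a $C^r$ norm. As $\varepsilon\to0$ and $T\to\infty$, the largest loss per unit time over roads, boundary speeds and KKT points is given by an explicit function of $\varepsilon T\tau^{r-1}$. In this limit, no Runge–Kutta method with positive weights does better with the same total number of stages. For fixed small $\varepsilon$ and $r\ge2$, the loss of forward Euler vanishes if and only if the number of steps grows faster than $T^{r/(r-1)}$, and this growth is necessary for every such method. For $r=1$, no step size suffices.**

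***Index Terms*—Automotive control, Optimal control, Numerical algorithms.**

## I. INTRODUCTION

The energy that a vehicle needs for a trip depends on how its speed is distributed along the route. Finding the best distribution is an optimal control problem, known as eco-driving [2]. Speed limits are easily included when this problem is discretized and passed to a nonlinear programming solver. Such a solver returns a KKT point, so it matters how far a KKT point can be from optimal.

Convex formulations avoid this question when they apply, see [3], [4]. For instance, the eco-driving model in [4] uses distance as the independent variable and an upper bound on travel time. For a time grid and a prescribed travel time, Padilla, Weiland and Donkers [1] remove exact derivatives from the cost and then apply forward Euler. Their Theorem 1 asserts a unique global minimum under a mild condition on road curvature, and its proof asserts a unique KKT point. They also mention higher-order methods as a possible way to retain convexity.

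Discretization is known to create local minima in other control problems [5]–[7], and the experiments in [5] show them disappearing under mesh refinement. We are not aware of results that quantify the resulting loss on long horizons, or the refinement needed to remove it.

This paper makes three contributions. First, both uniqueness assertions of [1] are shown to fail. Second, local minima with a loss proportional to the trip duration are constructed for every fixed-step Runge–Kutta method with positive weights. Third, a guarantee is proved for all KKT points of forward Euler on gentle roads. It matches the construction, including the constant, in the limit of long trips and small road variations. The bounds are worst-case: the constructed road depends on the grid, and we make no claim about which minimum a particular solver finds.

Several known ideas are used. The construction is a form of pinning by a small oscillating potential, as in [8]. The guarantee uses a modified energy, as in the analysis of symplectic integrators [9], and convexity in the distance domain, in the spirit of [3], [4]. The comparison between methods rests on the optimality of the rectangle rule [10], [11].

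## II. PROBLEM FORMULATION

This section recalls the model of [1] and defines the loss to be studied.

### A. Reduced Continuous-Time Problem

A vehicle of mass $m$ travels a distance $VT$ in time $T$. Its speed lies in $[\underline v,\bar v]$, where $0<\underline v<V<\bar v$. The traction force is $u=ma+R(v)+f(s)$, with

$$R(v)=c_rmg+\sigma v^2,\qquad f(s)=mg\big(\sin\alpha(s)+c_r\cos\alpha(s)-c_r\big).$$

Here $\alpha$ is the road grade and $c_r,\sigma>0$. Every small smooth $f$ comes from a smooth grade profile, so we call $f$ the road. The consumed power is $\beta_0v^2+\beta_1vu+\beta_2u^2$, with $\beta_0,\beta_1\ge0$ and $\beta_2>0$. Up to boundary terms, the energy is the integral of

$$L(s,v,a)=W(v)+\beta_2\big(ma+f(s)\big)^2+2\beta_2R(v)f(s),\tag{1}$$

where $W(v)=\beta_0v^2+\beta_1\sigma v^3+\beta_2R(v)^2$. Note that $W''>0$ for $v>0$. The reduced power in [1, (15)] equals $L+2\beta_2c_rm^2ga$, and the last term contributes a constant in every discretization below.

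### B. Discretization and Worst-Case Loss

Fix $\tau_0>0$, and let $\tau=T/N\le\tau_0$, $t_k=k\tau$ and $Dx_k=(x_{k+1}-x_k)/\tau$. A *scheme* is a $q$-stage Runge–Kutta tableau $(A,b)$ with $b_i>0$ and $\sum_i b_i=1$. Its nodes are $c=A\mathbf 1$. The discrete problem is

$$\min\ J=\tau\sum_{k=0}^{N-1}\sum_{i=1}^q b_iL(s_{ki},v_{ki},a_{ki})\tag{2a}$$

subject to

$$s_{ki}=s_k+\tau\sum_jA_{ij}v_{kj},\qquad v_{ki}=v_k+\tau\sum_jA_{ij}a_{kj},\tag{2b}$$

$$Ds_k=\sum_ib_iv_{ki},\qquad Dv_k=\sum_ib_ia_{ki},\tag{2c}$$

$$s_0=0,\quad s_N=VT,\quad v_0=v_o,\quad v_N=v_f,\quad \underline v\le v_k\le\bar v.\tag{2d}$$

The vectors $(a_{ki})_i$ may be restricted to a fixed subspace containing $\mathbf 1$, which covers piecewise constant acceleration. Forward Euler has $q=1$ and $A=0$, and gives problem (16) of [1].

For an integer $r\ge1$ and $\ell=\bar v\tau_0$, consider the roads

$$\mathcal F_r(\varepsilon)=\{f\in C^\infty(\mathbb R):\ |f^{(j)}|\le\varepsilon\ell^{\,r-j}\text{ for }0\le j\le r\}.$$

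The case $r=1$ bounds grade and curvature only. With $J^*$ the optimal value of (2), the *worst-case loss* is

$$\Gamma=\sup\frac{J(x)-J^*}{T}.\tag{3}$$

The supremum is over $f\in\mathcal F_r(\varepsilon)$, $v_o,v_f\in[\underline v,\bar v]$ and KKT points $x$ of (2).

Throughout, $C$ and $\gamma$ denote positive constants that may change between lines. These constants, and those in $O(\cdot)$, are independent of $\varepsilon,\tau,T,f,v_o,v_f$.

## III. LOCAL MINIMA IN RELATION TO DISCRETIZATION

This section illustrates the mechanism for forward Euler and introduces the function that describes the loss.

### A. Prescribing a Local Minimum

Let $z_k=ma_k+f(s_k)$. For $1\le k\le N-1$, the KKT conditions read

$$Dp_{k-1}=L_s(k)=2\beta_2\big(z_k+R(v_k)\big)f'(s_k),\tag{4a}$$

$$2\beta_2m\,Dz_{k-1}=L_v(k)+\mu_k-p_k,\tag{4b}$$

where $L_v(k)=W'(v_k)+4\beta_2\sigma v_kf(s_k)$. The multiplier $\mu_k$ is positive only if $v_k=\bar v$, and negative only if $v_k=\underline v$. The second variation of $L$ in a direction $(\eta,\nu,\xi)$ is

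$$(W''+4\beta_2\sigma f)\nu^2+2\beta_2(m\xi+f'\eta)^2+8\beta_2\sigma vf'\eta\nu+2\beta_2uf''\eta^2.\tag{5}$$

**Proposition 1.** *Let $x$ be feasible for forward Euler, with $u_k=ma_k+R(v_k)>0$. Put*

$$p_k=W'(v_k)-2\beta_2m^2Da_{k-1},\qquad \phi_k=\frac{Dp_{k-1}}{2\beta_2u_k}.$$

*Then $x$ is a strict local minimum on every road that vanishes at all $s_k$ and satisfies*

$$f'(s_k)=\phi_k,\qquad f''(s_k)>\frac{8\beta_2\sigma^2v_k^2\phi_k^2}{u_kW''(v_k)},\qquad 2\le k\le N-1.\tag{6}$$

*Proof.* Conditions (4) hold with $\mu=0$, since $p_0$ can be chosen freely. By (6), the form (5) is positive definite for $k\ge2$. For $k=0,1$, the position is fixed by the constraints, and (5) is positive definite in $(\nu,\xi)$. ∎

**Remark 1.** The proof in [1] infers from the invertibility of the costate recursion that only one terminal costate meets the boundary conditions. This does not follow, and Section VI gives a counterexample.

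The global minimum need not be unique either. Let $N\ge3$ and $v_o=v_f=V$. Take $f=-h\chi$, where $\chi\ge0$ is a bump of height one centered at $2V\tau+2d$, with small radius $d$ and slope $O(1/d)$. Constant speed is the strict minimum in a neighborhood that is independent of $h$. Moving $s_2$ to the center costs $O(d^2)$ and gains at least a fixed multiple of $h$, with $N$ and $\tau$ fixed. Thus constant speed is suboptimal for some $h_1=O(d^2)$. Let $h_*<h_1$ be the largest value at which it is optimal. A limit of minimizers as $h\downarrow h_*$ is a second global minimum. Since $f'=O(d)$, the hypothesis of [1, Theorem 1], which reads $\tau^2f'/m\ne-1$, holds.

### B. The Limiting Loss

Let $K_n=\frac4\pi\sum_{j\ge0}(-1)^{j(n+1)}(2j+1)^{-n-1}$ be the Favard constants, and put $\kappa_r=K_{r-1}/(2\pi)^{r-1}$. Thus $\kappa_1=1$, $\kappa_2=1/4$ and $\kappa_3=1/32$. We use the following classical result, see [10] for $r\ge5$ and [11] for all $r\ge2$.

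**Optimality of the rectangle rule.** *For $r\ge2$, any $q$ nodes $c_i$ and weights with $\sum_i b_i=1$,*

$$\sup\Big\{\sum_ib_i\psi'(c_i):\ \psi\text{ is 1-periodic},\ \|\psi^{(r)}\|_\infty\le1\Big\}\ge\kappa_rq^{1-r}.\tag{7}$$

*Equality holds for equidistant nodes with equal weights, in particular for $q=1$.*

Mollification allows $\psi$ to be taken smooth. For $r=1$, (7) holds as well, by choosing $\psi'(c_i)=1$ for all $i$.

To motivate the next definition, consider a ripple whose wavelength is the distance $v\tau$ covered in one step. All samples see the same value of $f'$, which can be as large as $\kappa_r\varepsilon(v\tau)^{r-1}$. Conditions (4) then suggest that

$$\Psi(v)=\int_V^v\frac{W''(w)}{2\beta_2R(w)\,w^{r-1}}\,dw$$

can drift at the rate $\kappa_r\varepsilon\tau^{r-1}$. Accordingly, for $\theta\in[0,\infty]$, define

$$G(\theta)=\sup_w\int_0^1W(w(x))\,dx-W(V).\tag{8}$$

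The supremum is over $w:[0,1]\to[\underline v,\bar v]$ with mean $V$ such that $\Psi\circ w$ is $\theta$-Lipschitz. The last condition is dropped for $\theta=\infty$.

**Lemma 1.** *For finite $\theta$, the supremum is attained by $w_\theta(x)=\Psi^{-1}(\operatorname{sat}(d+\theta x))$. Here $\operatorname{sat}$ clips to $[\Psi(\underline v),\Psi(\bar v)]$, and $d$ is fixed by the mean. The function $G$ is continuous and nondecreasing on $[0,\infty]$, and positive for $\theta>0$. Moreover,*

$$G(\theta)\sim\frac{\beta_2^2R(V)^2V^{2r-2}}{6W''(V)}\,\theta^2\quad\text{as }\theta\to0,$$

$$G(\infty)=\frac{(\bar v-V)W(\underline v)+(V-\underline v)W(\bar v)}{\bar v-\underline v}-W(V).$$

*Proof.* Increasing rearrangement preserves the constraints and the objective, so let $w$ be nondecreasing. Since $d+\theta x-\Psi(w(x))$ is nondecreasing, there is an $x_0$ with $w_\theta\le w$ to its left and $w_\theta\ge w$ to its right. Convexity and equality of the means give

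$$\int\big(W(w_\theta)-W(w)\big)\ge\int\big(W'(w)-W'(w(x_0))\big)(w_\theta-w)\ge0.$$

The ramp $w_\theta$ depends continuously on $\theta$ in $L^1$ and is nonconstant for $\theta>0$. As $\theta\to\infty$, it tends to a profile with values $\underline v,\bar v$, which attains the chord bound for $W$. For small $\theta$, we have $w_\theta=V+\theta(x-\frac12)/\Psi'(V)+O(\theta^2)$, which gives the expansion. ∎

## IV. A LOWER BOUND FOR RUNGE–KUTTA DISCRETIZATIONS

This section shows that the ramp of Lemma 1 can be approximated by a local minimum, whatever the order of the scheme.

**Theorem 1.** *Fix $r\ge1$, a scheme with $q$ stages, $\theta\in(0,\infty)$ and $\delta>0$. There is a $T_0$ such that the following holds whenever $T\ge T_0$, $\tau\le\tau_0$ and*

$$\kappa_r\,\varepsilon\,T(\tau/q)^{r-1}\ge\theta.\tag{9}$$

*There are boundary speeds and a road $f\in\mathcal F_r(\varepsilon)$, with $|f|+|f'|=O(1/T)$, for which (2) has a strict local minimum $x$ with inactive speed bounds and*

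$$J(x)-J^*\ge\big(G(\theta)-\delta\big)T.$$

*Proof.* We construct a nearly stationary trajectory and show that $J$ is strongly convex around it. All $o(1)$ terms refer to $T\to\infty$, uniformly in $\tau\le\tau_0$.

*Step 1: Speed profile and ripple.* Contract $\Psi\circ w_\theta$ slightly toward a constant, chosen so that the mean speed remains $V$. This constant lies strictly between the extreme values of $\Psi\circ w_\theta$. Hence the new profile stays strictly inside the speed bounds and has a smaller Lipschitz constant. Extend it by constants, mollify, add a small multiple of $\tanh$, and restore the mean by a small shift. This gives a smooth $w$ on $\mathbb R$, with bounded derivatives and range in a compact subset of $(\underline v,\bar v)$, such that

$$\int_0^1w=V,\qquad 0<(\Psi\circ w)'\le\theta'<\theta,\qquad \int_0^1W(w)-W(V)\ge G(\theta)-\frac\delta2.$$

By (7), there is a smooth 1-periodic $\psi$ with mean zero and $|\psi^{(r)}|\le1$ such that

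$$\hat\kappa:=\sum_ib_i\psi'(c_i)>\frac{\theta'}{\theta}\kappa_rq^{1-r}.\tag{10}$$

The periodic function $x\mapsto\sum_ib_i\psi'(c_i+x)$ has mean zero. It therefore has a positive derivative at some point where it exceeds the right side of (10). After translating $\psi$, we have both (10) and

$$\sum_ib_i\psi''(c_i)>0.\tag{11}$$

Since $\psi$ and all its derivatives have zeros, $|\psi^{(j)}|\le1$ for $j\le r$.

*Step 2: Reference trajectory.* Define

$$\tilde v(t)=\omega+\frac1\tau\int_t^{t+\tau}w(t'/T)\,dt',$$

$$y(t)=\omega t+\int_0^tw(t'/T)\,dt'+\tau b^\top c\,\big(\tilde v(t)-\tilde v(0)\big),$$

where $\omega=O(\tau/T)$ is chosen so that $y(T)=VT$. Set $s_k=y(t_k)$, $v_k=\tilde v(t_k)$ and $a_{ki}=Dv_k$, and take $v_o=v_0$ and $v_f=v_N$. For large $T$, this defines a feasible point $x^\circ$. Its stages satisfy

$$s_{ki}=y(t_k+c_i\tau)+O(\tau^2/T),\quad v_{ki}=y'(t_k)+O(\tau/T),\quad a_{ki}=y''(t_k)+O(\tau/T^2).\tag{12}$$

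*Step 3: Road.* Put

$$P=W'(y')-2\beta_2m^2y''',\qquad B=\frac{y'P'}{2\beta_2\hat\kappa\,(R(y')+my'')}.$$

Then $B^{(j)}=O(T^{-1-j})$ and $B=w^r(\Psi\circ w)'/(\hat\kappa T)+O(T^{-2})$, with the right side evaluated at $t/T$. As $y$ is a diffeomorphism of $\mathbb R$, we can define

$$f(y(t))=\tau B(t)\,\psi(t/\tau).$$

For each fixed $j$, differentiation yields

$$f^{(j)}(y(t))=\tau^{1-j}\Big[B\,(y')^{-j}\psi^{(j)}(t/\tau)+O(\tau/T^2)\Big].\tag{13}$$

For $j\le r$ and large $T$, (9) and (10) now give

$$|f^{(j)}|\le(\bar v\tau)^{r-j}\,\frac{\theta'/\hat\kappa+O(1/T)}{T\tau^{r-1}}\le\varepsilon\ell^{\,r-j}.$$

Thus $f\in\mathcal F_r(\varepsilon)$. Also, $f=O(\tau/T)$, $f'=O(1/T)$ and $f''=O(1/(T\tau))$.

*Step 4: First variation.* Let $\Delta=(\eta_k,\nu_k,\xi_k)_k$ perturb the positions, speeds and stage accelerations while preserving the equality constraints. Write $e_k=|\nu_k|+|\xi_k|$ and

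$$\|\Delta\|^2=\tau\sum_k\Big(\frac{\eta_k^2}{T\tau}+e_k^2\Big).$$

The stage perturbations satisfy

$$\eta_{ki}=\eta_k+O(\tau e_k),\quad \nu_{ki}=\nu_k+O(\tau|\xi_k|),\quad \sum_ib_i\nu_{ki}=D\eta_k,\quad \sum_ib_i\xi_{ki}=D\nu_k.$$

By (12) and (13), the derivatives of $L$ at stage $(k,i)$ of $x^\circ$ are

$$L_s=P'(t_k)\frac{\psi'(c_i)}{\hat\kappa}+O\Big(\frac{\tau}{T^2}\Big),\quad L_v=W'(y'(t_k))+O\Big(\frac\tau T\Big),\quad L_a=2\beta_2m^2y''(t_k)+O\Big(\frac\tau T\Big).$$

With $E=\frac\tau T\,\tau\sum_k(|\eta_k|/T+e_k)$, it follows that

$$dJ(x^\circ)\Delta=\tau\sum_k\Big[P'(t_k)\eta_k+W'(y'(t_k))D\eta_k+2\beta_2m^2y''(t_k)D\nu_k\Big]+O(E).$$

Both $\eta$ and $\nu$ vanish at the endpoints. Sum the last term by parts and use $\nu_k=D\eta_k+O(\tau e_k)$. Up to $O(E)$, the sum becomes $\tau\sum_k[P'(t_k)\eta_k+P(t_k)D\eta_k]$. This is $O(E)$ by another summation by parts, because $P''=O(T^{-2})$. The Cauchy–Schwarz inequality gives

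$$|dJ(x^\circ)\Delta|\le C_1\tau T^{-1/2}\|\Delta\|.\tag{14}$$

*Step 5: Second variation.* Fix $K>0$ and consider the ball $\|\Delta\|\le K\tau T^{-1/2}$. In this ball, $e_k\le KN^{-1/2}$ and

$$\eta_k^2\le\tau\sum_j|D\eta_j|\big(|\eta_j|+|\eta_{j+1}|\big)\le C\sqrt{T\tau}\,\|\Delta\|^2\le CK^2\tau^2N^{-1/2}.$$

Hence speeds and accelerations change by $o(1)$, and stage positions change by $o(\tau)$. In particular, the speed bounds are inactive. By (13), everywhere in the ball,

$$2\beta_2uf''=\frac{\rho_k\psi''(c_i)+o(1)}{T\tau},\qquad \rho_k=\frac{TP'(t_k)}{\hat\kappa\,y'(t_k)}\in[\gamma,C].$$

Now evaluate (5) in an arbitrary admissible direction and sum over the stages with weights $b_i$. Since $f'=O(1/T)$ and all weights are positive, the first three terms contribute at least $\gamma e_k^2-C\eta_k^2/T^2$. For the last term, use (11) and

$$\frac{|\eta_{ki}^2-\eta_k^2|}{T\tau}\le CN^{-1/2}\Big(\frac{\eta_k^2}{T\tau}+e_k^2\Big).$$

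It contributes at least $\gamma\eta_k^2/(T\tau)-o(1)e_k^2$. Therefore $d^2J\ge\gamma_1\|\cdot\|^2$ on the ball for large $T$, where $\gamma_1$ does not depend on $K$.

Choose $K>2C_1/\gamma_1$. By (14), $J$ is larger on the boundary of the ball than at its center. It thus has a strict local minimum $x$ inside, and $J(x)/T=\int_0^1W(w)+o(1)$.

*Step 6: Comparison.* Join the boundary speeds to a constant speed by linear ramps of duration $\sqrt T+O(1)$. The distance constraint fixes this speed at $V+O(T^{-1/2})$. Hence $J^*/T\le W(V)+o(1)$, and the choice of $w$ completes the proof. ∎

**Remark 2.** For large $T$, these roads satisfy the hypothesis of [1, Theorem 1]. Their direct contribution to $J/T$ tends to zero. The loss comes from the uneven speed profile, so it is also incurred when the profile is actually driven.

## V. A MATCHING GUARANTEE FOR FORWARD EULER

This section bounds the loss of every KKT point of forward Euler. We assume $\varepsilon\le\varepsilon_0$ and $T\ge T_0$, for a sufficiently small $\varepsilon_0$ and a sufficiently large $T_0$, and write

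$$\theta=\kappa_r\,\varepsilon\,T\tau^{r-1}.\tag{15}$$

In the estimates, we also assume $\varepsilon\ge T^{-2}$. Increasing $\varepsilon$ to this value only enlarges the road class, and changes $\theta$ by $O(1/T)$.

### A. Bounds on the Acceleration

**Lemma 2.** *At every KKT point, $z_k$ and $a_k$ are $O(\varepsilon)$ for $\frac12\sqrt T\le t_k\le T-\frac12\sqrt T$. Moreover, for every index set $\mathcal I$,*

$$\tau\sum_{k\in\mathcal I}z_k^2\le C\sqrt T+C\varepsilon^2\tau|\mathcal I|.\tag{16}$$

*Proof.* Differencing (4b) gives, for $1\le k\le N-2$,

$$2\beta_2m\,D^2z_{k-1}=DL_v(k)+D\mu_k-L_s(k+1).\tag{17}$$

Here $DL_v(k)=W''(\hat v_k)a_k+O(\varepsilon)(1+|a_k|)$ for some $\hat v_k\in[\underline v,\bar v]$. If $a_k>0$, then $\mu_{k+1}\ge0\ge\mu_k$. Define

$$(\mathcal Az)_k=D^2z_{k-1}+\frac{f'(s_{k+1})}{m}(z_{k+1}-z_k).$$

For a sufficiently large $C_0$, we obtain

$$z_k>C_0\varepsilon\quad\Longrightarrow\quad ma_k\ge z_k/2\ \text{ and }\ (\mathcal Az)_k\ge\gamma z_k.\tag{18}$$

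The same holds with all signs reversed, so we treat positive values only.

The operator $\mathcal A$ annihilates constants and has positive off-diagonal entries. Thus $z$ has no interior local maximum above $C_0\varepsilon$. If $z_k>C_0\varepsilon$, then $z_j\ge z_k$ either for all $j\le k$ or for all $j\ge k$. The speed increases along such a run, by at most $\bar v$. Consequently,

$$\tau\sum_{|z_k|>C_0\varepsilon}|z_k|\le C,\qquad |z_k|\le C_2\ \text{ for }1\le t_k\le T-1.\tag{19}$$

Let $t',t''$ be the first and last grid times in $[1,T-1]$, and put

$$\bar z_k=C_0\varepsilon+C_2\big(e^{-\gamma'(t_k-t')}+e^{-\gamma'(t''-t_k)}\big).$$

For small $\gamma'>0$, we have $\mathcal A\bar z\le\gamma\bar z$. By (18), $z-\bar z$ cannot have a positive maximum on $[t',t'']$. Since $\varepsilon\ge T^{-2}$, this proves the first claim.

Next, multiply (4b) by $\tau(\bar v-v_k)$ and sum over $t'<t_k\le t''$. We have $\mu_k(\bar v-v_k)\le0$, so summation by parts and (19) give $\tau\sum p_k(\bar v-v_k)\le CT$. The weights sum to $(\bar v-V)T+O(1)$, and hence $\min p_k\le C$. The weights $\tau(v_k-\underline v)$ similarly give $\max p_k\ge-C$. By (4a) and (19), the oscillation of $p$ is $O(T)$. Thus $|p_k|\le CT$.

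By (4b), $a_k>0$ now implies $z_{k\pm1}\ge z_k-CT\tau$ for the existing neighbors of $k$. If $Z=\max z_k>2C_0\varepsilon$, then $z\ge Z/2$ and $ma\ge Z/4$ on consecutive steps of total duration at least $\min\{T,Z/(2CT)\}$. The speed bounds force $Z\le C\sqrt T$. Combining this with (19) proves (16). ∎

### B. Drift of the Speed

Call an index $k$ *central* if $\sqrt T\le t_k\le T-\sqrt T$.

**Lemma 3.** *At every KKT point, central indices $j,k$ satisfy*

$$|\Psi(v_k)-\Psi(v_j)|\le(1+C\varepsilon)\,\theta\,\frac{|t_k-t_j|}{T}+C\sqrt\varepsilon.\tag{20}$$

*Proof.* Call a central index *free* if its speed is at least $\sqrt\varepsilon$ away from both bounds. By Lemma 2, $\mu=0$ within any fixed time distance of a free index, provided that $\varepsilon_0$ is small and $T_0$ is large.

Let $\lambda=W'$ if $r=1$, and $\lambda(v)=vW'(v)-W(v)$ if $r\ge2$. On each run of free indices, we construct a sequence with

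$$Q_k=\lambda(v_k)+O(\varepsilon),\qquad |Q_{k+1}-Q_k|\le(1+C\varepsilon)\frac{\lambda'(v_k)}{\Psi'(v_k)}\,\frac\theta N.\tag{21}$$

*Step 1: Regularity.* Differences of order $j$ of a composite function obey the usual chain-rule bounds. To see this, interpolate the inner sequences at $j+1$ consecutive nodes and apply the mean value theorem for divided differences.

Suppose that $D^iz=O(\varepsilon)$ for $i\le j$, where $j\le r$. Then $ma=z-f(s)$ gives, successively, $D^ia=O(\varepsilon)$ for $i\le j$. If $j\le r-1$, differencing (17) $j$ times gives $D^{j+2}z=O(\varepsilon)$.

Lemma 2 starts this induction at $j=0$. The bounds on $z$ and $D^2z$, over a window of duration at least one, also give $Dz=O(\varepsilon)$. Thus, near free indices,

$$D^is=O(\varepsilon),\qquad 2\le i\le r+2.$$

For $r=1$, conditions (4) already show that $Q_k=p_k$ satisfies (21). Let $r\ge2$ in the rest of the construction.

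Let $\Pi_k$ be the polynomial of degree at most $r+1$ that interpolates $s_k,\dots,s_{k+r+1}$. Blend these polynomials by a smooth partition of unity at scale $\tau$, with the weight of $\Pi_k$ supported in $(t_{k-1},t_{k+1})$. Since

$$\Pi_{k+1}-\Pi_k=\frac{\tau D^{r+2}s_k}{(r+1)!}\prod_{i=1}^{r+1}(t-t_{k+i}),$$

the resulting function $y$ satisfies $y(t_k)=s_k$ and $y^{(i)}=O(\varepsilon)$ for $2\le i\le r+2$.

*Step 2: An exact identity.* Let $D$ act on functions by $Dy(t)=(y(t+\tau)-y(t))/\tau$, and put

$$\Lambda(t)=L\big(y(t),Dy(t),D^2y(t)\big),\qquad M_k=p_{k-1}y'(t_k)+2\beta_2mz_{k-1}Dy'(t_k).$$

Substituting (4) into $\Lambda'=L_sy'+L_vDy'+L_aD^2y'$ gives

$$\tau\Lambda'(t_k)=M_{k+1}-M_k.\tag{22}$$

By (1) and Step 1, $\Lambda^{(i)}=O(\varepsilon)$ for $1\le i\le r$. More precisely, on $[t_k,t_{k+1}]$,

$$\Lambda^{(r)}=W'(v_k)\,Dy^{(r)}+2\beta_2R(v_k)v_k^rf^{(r)}(y)+O(\varepsilon^2),\tag{23}$$

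because every other term contains two factors of size $O(\varepsilon)$.

*Step 3: The constant.* There are numbers $d_0=1,d_1,\dots,d_{r-1}$ and a nonconstant polynomial $\mathcal K$ such that, for all $h$ with bounded $r$th derivative,

$$h'(0)=\sum_{i=0}^{r-1}d_i\big(h^{(i)}(1)-h^{(i)}(0)\big)+\int_0^1\mathcal K(x)h^{(r)}(x)\,dx.\tag{24}$$

This is the Euler–Maclaurin formula. For $r=2$, take $d_1=0$ and $\mathcal K=x-1$. Adding a constant to $\mathcal K$ changes only $d_{r-1}$. Giving $\mathcal K$ mean zero and integrating by parts raises $r$ by one.

Choose the final additive constant so that $\int_0^1\operatorname{sign}\mathcal K=0$. For periodic $h$, the sum in (24) vanishes, and $h^{(r)}=\operatorname{sign}\mathcal K$ is admissible. The equality case $q=1$ of (7) therefore gives $\int_0^1|\mathcal K|=\kappa_r$.

Define $Y_k=\int_0^1\mathcal K(x)y^{(r)}(t_k+\tau x)\,dx=O(\varepsilon)$ and

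$$Q_k=M_k-\sum_{i=0}^{r-1}d_i\tau^i\Lambda^{(i)}(t_k)-\tau^{r-1}W'(v_k)Y_k.\tag{25}$$

Since $p_{k-1}=W'(v_k)+O(\varepsilon)$, we have $Q_k=\lambda(v_k)+O(\varepsilon)$.

Apply (24) to $h(x)=\Lambda(t_k+\tau x)$, and use (22). The first term of (23) contributes $\tau^{r-1}W'(v_k)(Y_{k+1}-Y_k)$. The last term of (25) cancels this up to $O(\tau^r\varepsilon^2)$. Hence

$$|Q_{k+1}-Q_k|\le2\beta_2R(v_k)v_k^r\,\kappa_r\varepsilon\tau^r+C\tau^r\varepsilon^2,$$

which is (21).

*Step 4: Summation.* By (21), $\Psi(\lambda^{-1}(Q_k))$ changes by at most $(1+C\varepsilon)\theta/N$ per step and differs from $\Psi(v_k)$ by $O(\varepsilon)$. This proves (20) within a free run.

For general central $j<k$, clip $v_j$ and $v_k$ to $[\underline v+\sqrt\varepsilon,\bar v-\sqrt\varepsilon]$. Successive speeds differ by $O(\varepsilon)$. Thus either the clipped values differ by $O(\varepsilon)$, or a single free run between $j$ and $k$ connects them up to $O(\varepsilon)$. Clipping adds at most $C\sqrt\varepsilon$, which proves (20). ∎

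### C. The Worst-Case Loss

These estimates lead to the main result.

**Theorem 2.** *Consider forward Euler with $\tau\le\tau_0$, and let $\theta$ be given by (15).*

*(i) Let $r\ge1$. If $\varepsilon\to0$, $T\to\infty$ and $\theta\to\theta_*\in[0,\infty]$, then $\Gamma\to G(\theta_*)$.*

*(ii) Let $r\ge2$. There are $\varepsilon_0,T_0,C>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $T\ge T_0$,*

$$\Gamma\le C\big(\theta^2+\tau+T^{-1/2}\big).$$

*Proof.* Since $\tau\sum_{k<N}v_k=VT$, Jensen's inequality and (1) give $J^*/T\ge W(V)-C\varepsilon$. By (16), every KKT point therefore satisfies

$$\frac{J(x)-J^*}{T}\le\frac1N\sum_{k<N}W(v_k)-W(V)+C\big(\varepsilon+T^{-1/2}\big).\tag{26}$$

(i) Theorem 1 and the continuity of $G$ give $\liminf\Gamma\ge G(\theta_*)$. If $\theta_*=\infty$, the reverse bound follows directly from (26). Otherwise, take any sequence of KKT points and regard their speeds as step functions of $t/T$. By (20) and a diagonal argument, a subsequence converges pointwise on $(0,1)$. The limit $w$ has mean $V$, and $\Psi\circ w$ is $\theta_*$-Lipschitz. Dominated convergence in (26) gives $\limsup\Gamma\le G(\theta_*)$.

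(ii) By (26), $\Gamma\le C$, so we may assume that $\theta$ is below a small constant. Then (20) and the mean-speed constraint keep all central speeds close to $V$. All central indices are therefore free. Along the interpolant $y$ from Lemma 3, put

$$H=y'\Big(L_v-\frac{d}{dt}L_a\Big)+y''L_a-L,$$

with $L$ evaluated at $(y,y',y'')$. As $y^{(4)}$ and $f''$ are bounded, (4b) and (25) give $H=Q_k+O(\tau)$ on $[t_k,t_{k+1}]$. By (21), there is a constant $H_0=O(1)$ with

$$|H-H_0|\le C(\theta+\tau).\tag{27}$$

Let $y_*$ be the corresponding interpolant for a global minimum, which is also a KKT point. Both trajectories cross $I=[2\bar v\sqrt T,\,VT-2\bar v\sqrt T]$ at central times. On $I$, let $\zeta(s)$ and $\zeta_*(s)$ be their reciprocal speeds. Both crossing times are $T-O(\sqrt T)$, so $\int_I(\zeta_*-\zeta)\,ds=O(\sqrt T)$.

The cost per unit distance is

$$\mathcal L(s,\zeta,\zeta')=\zeta\,L\big(s,1/\zeta,-\zeta'/\zeta^3\big).$$

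At $f=0$ and $\zeta'=0$, its Hessian in $(\zeta,\zeta')$ is $\operatorname{diag}\big(v^3W''(v),\,2\beta_2m^2v^5\big)$. Since $f,\zeta',\zeta_*'=O(\varepsilon)$, it is uniformly strongly convex on the segment between the two profiles. Direct differentiation gives $\mathcal L_\zeta-\frac{d}{ds}\mathcal L_{\zeta'}=-H$. Integrating by parts, and then completing the square with (27), yields

$$\begin{aligned}\int_I\big(\mathcal L[\zeta]-\mathcal L[\zeta_*]\big)\,ds&\le\int_I\Big(H(\zeta_*-\zeta)-\gamma(\zeta_*-\zeta)^2\Big)ds+C\\&\le C(\theta+\tau)^2T+C\sqrt T.\end{aligned}$$

Replacing the integrals by their Euler sums adds $O(\tau T+1)$. By (16), the steps outside $I$ contribute $O(\sqrt T)$. Dividing by $T$ completes the proof. ∎

**Corollary 1.** *Let $T\to\infty$ with $\tau\le\tau_0$.*

*(a) Fix $r\ge2$ and $0<\varepsilon\le\varepsilon_0$. For forward Euler, $\Gamma\to0$ if and only if $N/T^{r/(r-1)}\to\infty$. This condition is necessary for every fixed scheme.*

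*(b) For $r=1$ and fixed $\varepsilon>0$, every fixed scheme has $\liminf\Gamma\ge G(\infty)$, however small the steps are.*

*(c) Let $\varepsilon\to0$ and $\kappa_r\varepsilon T(\tau/q)^{r-1}\to\theta_*$. Every fixed $q$-stage scheme has $\liminf\Gamma\ge G(\theta_*)$, and forward Euler with $qN$ steps attains this value.*

*Proof.* All lower bounds follow from Theorem 1 and Lemma 1. For (a), note that $T\tau^{r-1}=(T^{r/(r-1)}/N)^{r-1}$. If this tends to zero, so does $\tau$, and Theorem 2(ii) applies. The last claim of (c) is Theorem 2(i). ∎

## VI. NUMERICAL EXAMPLE

This section applies Proposition 1 to a trip of ordinary length. We use the heavy-duty vehicle with the parameters printed in [1, Table II], and change only the road.

**TABLE I: Parameters of the example (SI units unless indicated).**

| Motor | Vehicle | Trip |
|---|---|---|
| $\beta_0=0.292$ | $m=15950$ | $T=1080$, $\tau=5$ |
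| $\beta_1=1.005$ | $\sigma=3.1246$ | $v_o=v_f=V=70$ km/h |
| $\beta_2=2.652\times10^{-4}$ | $c_r=0.1$, $g=9.81$ | $[\underline v,\bar v]=[60,80]$ km/h |

Take the feasible profile $v_k=V+2.75\sin(2\pi k/216)$ m/s. Along it,

$$375\le W''\le487,\qquad |a_k|\le0.016,\qquad |D^2a_k|\le5.5\times10^{-7},\qquad u_k\ge16250.$$

Hence $|\phi_k|\le0.92$, and the lower bound on $f''$ in (6) is less than $2\times10^{-6}$.

Let $\chi$ be smooth, supported in $(-1,1)$ and equal to one near zero, with $0\le\chi\le1$ and $|\chi'|\le2$. Define

$$f(s)=\sum_{k=2}^{215}\Big(\phi_k(s-s_k)+10^{-4}(s-s_k)^2\Big)\,\chi\Big(\frac{s-s_k}{5}\Big).$$

The summands have disjoint supports, so the profile is a strict local minimum by Proposition 1. Moreover, $|f|\le4.7$ N and $|f'|\le2.9$ N/m. The grade is below $0.004\%$, the vertical radius of curvature exceeds $50$ km, and $|\tau^2f'/m|<0.005$. The hypotheses of [1, Theorem 1] are thus met.

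The odd moments of the sine vanish and $W^{(4)}>0$. The local minimum therefore has

$$J/T\ge W(V)+\tfrac14(2.75)^2W''(V)\ge W(V)+812\ \mathrm W.$$

On the same road, constant speed has $J/T\le W(V)+42$ W. The local minimum consequently loses more than $830$ kJ. For scale, the entire saving over constant speed reported in [1] for its hilly route is about $2290$ kJ. The limiting worst case for this vehicle is $G(\infty)\approx1.66$ kW.

## VII. CONCLUSIONS

KKT points of the time-discretized eco-driving problem need not be globally optimal, even on almost flat roads. For forward Euler, their worst-case loss has been determined exactly in the limit of long trips and gentle roads. In that limit, no fixed-step Runge–Kutta method with positive weights improves on it at an equal number of stages. On a fixed class of sufficiently gentle $C^r$ roads with $r\ge2$, all Euler KKT points are asymptotically optimal exactly when the number of steps grows faster than $T^{r/(r-1)}$. Adaptive time grids and typical, rather than worst-case, roads are not covered by these results.
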